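\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{booktabs,enumitem}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\grad}{\nabla}
\newcommand{\Hess}{\nabla^2}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\deff}{d_{\mathrm{eff}}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\numberwithin{equation}{section}

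\title{Escaping Saddle Points via Hessian Tracking:\\
Dimension-Free Newton Rates from Gradients, with Explicit Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the number of gradient evaluations needed to find an
$(\epsilon,\sqrt{\rho\epsilon})$-approximate second-order stationary point of a
function $f:\R^d\to\R$ with $\rho$-Lipschitz Hessian and initial gap $\Delta_f$.
Our algorithm, Tracked Saddle-escape Descent (TSD), maintains a Hessian estimate
by rank-one corrections. Its cost is governed by the number of rank-one changes
that an observer who knew all the Hessians in advance would need to follow them.
If $\rho_1\le d\rho$ is the Lipschitz constant of the Hessian in nuclear norm,
the leading term of the cost is
$\Delta_f\rho^{1/6}\rho_1^{1/3}\epsilon^{-3/2}$ times one logarithm, and this is
optimal up to logarithms. For empirical risk minimization with normalized linear
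predictors, gradients alone therefore attain the rate
$\tilde O(\epsilon^{-3/2})$ of the cubic Newton method with no dependence on $d$,
even inside the logarithm. The best earlier bound we know for this class without
a polynomial dependence on its size is $\tilde O(\epsilon^{-5/3})$. Regularity in
the Schatten $p$-norm gives the exponent $(7p+2)/(4p+2)$, which runs from $3/2$ to
the worst-case optimal $7/4$. One algorithm attains all these rates, and it needs
to know only $\rho$ and $\Delta_f$.
\end{abstract}

\section{Introduction}

A small gradient does not distinguish a local minimizer from a saddle point, so
non-convex optimization usually also asks that the Hessian have no strongly
negative eigenvalue. Alpay and Alakkad \cite{AA} study a perturbed gradient
method, PSD, for this task. For a function with $\ell$-Lipschitz gradient,
$\rho$-Lipschitz Hessian and a bounded sublevel set, their Theorem~3.1 states an
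explicit bound of order $\ell^2\Delta_f\rho^{-1/2}\epsilon^{-5/2}$ gradient
evaluations, times a logarithm that involves $d$. Accelerated methods lower the
exponent to $7/4$, and methods that evaluate Hessians lower it to $3/2$.

In high dimension, no gradient method beats the exponent $7/4$ on every function
with given $\ell$ and $\rho$ \cite{Zhou,ZhangLB}. A better dimension-free
exponent must therefore use finer information about $f$. Earlier refinements use
the dimension or the spectrum of the Hessian. We use instead the number of
directions in which the Hessian \emph{changes}. The resulting bound needs fewer
assumptions than that of \cite{AA}, contains the earlier rates in
Table~\ref{tab:comparison} up to logarithms, and is polynomially smaller on
standard classes of objectives.

\subsection{Our Contributions}

\begin{itemize}[leftmargin=*,itemsep=1ex]
\item \textbf{Instance-dependent bound with explicit constants:} TSD uses at most
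$4000\,L\inf_{m\ge1}\{M\sqrt m+R(m)\}$ gradients (Theorem~\ref{thm:main}). Here
$M\approx128\Delta_f\sqrt\rho\,\epsilon^{-3/2}$, $L$ is a single logarithm, and
$R(m)$ is the number of rank-one changes needed to follow the Hessian to accuracy
$m\sqrt{\rho\epsilon}$. The count includes all curvature tests.
\item \textbf{Newton rate from gradients:} The dependence on $\epsilon$ is
$\tilde O(\epsilon^{-3/2})$, with constants that depend on nuclear norms and not
on $d$ (Corollary~\ref{cor:nuclear}). A known lower bound shows that the leading
term is optimal up to logarithms (Proposition~\ref{prop:lower}).
\item \textbf{Intermediate rates:} If the Hessian is bounded and Lipschitz in the
Schatten $p$-norm, the rate is $\tilde O(\epsilon^{-(7p+2)/(4p+2)})$
(Corollary~\ref{cor:schatten}).
\item \textbf{Competitive Hessian tracking:} At a tolerance larger by a constant
factor, our online rule makes at most twice as many rank-one corrections as the
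best sequence chosen in hindsight. The sizes of the changes play no role
(Lemmas~\ref{lem:track} and~\ref{lem:potential}).
\end{itemize}

\subsection{Related Work}

\textbf{Perturbed and accelerated methods.} Perturbed gradient descent finds a
second-order stationary point with $\tilde O(\epsilon^{-2})$ gradients
\cite{Jin17}. The rate $\tilde O(\epsilon^{-7/4})$ was obtained with
Hessian-vector products in \cite{Agarwal,Carmon} and with gradients in
\cite{Neon2,Jin18,ZhangLi}. The matching lower bound is due to Zhou \cite{Zhou}
for deterministic methods and to Zhang et al.\ \cite{ZhangLB} for randomized ones.

\textbf{Newton methods and lazy Hessians.} Cubic regularization takes
$O(\epsilon^{-3/2})$ Hessians \cite{NP}. Reusing each Hessian for many steps
gives $O(d+\sqrt d\,\epsilon^{-3/2})$ gradients \cite{DCJ,DG}. For first-order
stationarity, Adil et al.\ \cite{Adil} and Chen et al.\ \cite{Chen} replaced
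$\sqrt d$ by $d^{1/3}$, which Wu et al.\ \cite{Wu} proved optimal. From
\cite{Adil} we take the principle that a Hessian estimate with error
$m\sqrt{\rho\epsilon}$ reduces the price of a Newton step to about $\sqrt m$
gradients.

\textbf{Decaying Hessian spectra.} The closest result is that of Liu et al.\
\cite{Liu}. When the Hessian is bounded in the Schatten $p$-norm, they find an
$(\epsilon,\sqrt{\rho\epsilon})$-second-order stationary point with
$\tilde O(\epsilon^{-(7p+3)/(4p+2)})$ gradients. Their motivating case is $p=1$,
which covers empirical risk minimization and gives $\tilde O(\epsilon^{-5/3})$.
We recover their rates under their assumptions. Our smaller exponents also use
the Lipschitz constant of the Hessian in the same Schatten norm, which comes for
free in that motivating case (Remark~\ref{rem:erm}).

\textbf{Quasi-Newton methods.} Jiang, Mokhtari and Patitucci \cite{JMP} treat
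Hessian estimation as online learning against a moving target. They reach
first-order stationarity with $O(d^{1/4}\epsilon^{-13/8})$ gradients. We share
this viewpoint, but measure the movement of the target by rank. Our correction is
an adjoint Broyden update \cite{SGW}, and correcting along a direction of large
error is the idea of greedy quasi-Newton methods \cite{RN}.

\textbf{Randomized linear algebra.} Certifying a matrix norm with a random vector
goes back to Dixon \cite{Dixon}. Chebyshev filters for negative curvature appear
in \cite{Neon2}, and Newton--CG steps are combined with curvature tests in
\cite{ROW}. Our potential is the effective dimension of ridge regression, which
is used for preconditioning in \cite{FTU}. The Gaussian conditioning in
Section~\ref{sec:fd} is familiar from query lower bounds \cite{SER}.

\section{Mathematical Framework}

\subsection{Notation}
We write $\norm{\cdot}$ for the Euclidean and operator norms, and
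$\sigma_1(A)\ge\sigma_2(A)\ge\cdots$ for singular values. The Schatten norm is
$\norm{A}_{S_p}=(\sum_i\sigma_i(A)^p)^{1/p}$. It is the nuclear norm for $p=1$
and the Frobenius norm $\norm{A}_F$ for $p=2$. For $A\succ0$ let
$\norm{s}_A^2=s^\top As$. We set
\[
e(A)=\sum_i\min\{1,\sigma_i(A)\}^2,\qquad \gamma=\sqrt{\rho\epsilon},\qquad
\mathcal S_0=\{x:f(x)\le f(x_0)\}.
\]
Logarithms are natural. The cost of an algorithm is its number of exact gradient
evaluations, and arithmetic is exact.

\subsection{Regularity Assumptions}

\begin{assumption}[Lipschitz Hessian and Finite Gap]\label{ass}
The function $f$ is twice differentiable,
$\norm{\Hess f(x)-\Hess f(y)}\le\rho\norm{x-y}$ for all $x,y$, and
$f(x_0)-\inf f\le\Delta_f$. The constants $\rho,\Delta_f>0$ are known.
\end{assumption}

We use the two standard consequences
\begin{align}
f(x+s)&\le f(x)+\ip{\grad f(x)}{s}+\tfrac12s^\top\Hess f(x)s
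+\tfrac\rho6\norm{s}^3,\label{eq:taylor0}\\
\norm{\grad f(x+s)-\grad f(x)-\Hess f(x)s}&\le\tfrac\rho2\norm{s}^2.
\label{eq:taylor1}
\end{align}
The main theorem assumes nothing else. To state its corollaries, let $\ell_p>0$
and $\rho_p\ge\rho$ be any numbers such that
\[
\norm{\Hess f(x)}_{S_p}\le\ell_p,\qquad
\norm{\Hess f(x)-\Hess f(y)}_{S_p}\le\rho_p\norm{x-y}
\qquad(x,y\in\mathcal S_0).
\]
One may always take $\rho_p=d^{1/p}\rho$. If the gradient is $\ell$-Lipschitz,
one may take $\ell_p=d^{1/p}\ell$. The algorithm is not given these numbers.

\subsection{Optimality Condition}

\begin{definition}[Approximate Second-Order Stationary Point]
We call $x$ an $(\epsilon,\gamma)$-SOSP if $\norm{\grad f(x)}\le\epsilon$ and
$\Hess f(x)\succeq-\gamma I$.
\end{definition}

\subsection{Complexity Measure}
Let $M=1+\lceil128\Delta_f\sqrt\rho/\epsilon^{3/2}\rceil$. A \emph{descent path}
is a sequence $x_0,x_1,\dots$ of at most $M$ points of $\mathcal S_0$ that starts
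at the initial point and satisfies $\norm{x_t-x_{t-1}}\le\sqrt{\epsilon/\rho}$.

\begin{definition}[Tracking Number]\label{def:R}
For $m\ge1$, let $R(m)$ be the least integer with the following property. For
every descent path there are matrices $C_0,C_1,\dots$ such that, with $C_{-1}=0$,
\[
\norm{C_t-\Hess f(x_t)}\le m\gamma\quad\text{for all }t,\qquad
\sum_t\rank(C_t-C_{t-1})\le R(m).
\]
\end{definition}

The matrices $C_t$ may depend on the whole path. We also define
\[
\Phi=\inf_{m\ge1}\{M\sqrt m+R(m)\},\qquad
\deff=\max\Bigl\{1,\ \sup_x e\bigl(\Hess f(x)/\gamma\bigr)\Bigr\}\le d,
\]
where $x$ ranges over the points of descent paths. At such a point at most
$\deff$ eigenvalues of the Hessian exceed $\gamma$ in absolute value. Keeping
only these eigenvalues shows that $R(1)\le2M\deff$. Hence
\begin{equation}\label{eq:Phi}
M\le\Phi\le3M\deff.
\end{equation}

Replacing $f$ by $x\mapsto\rho^{1/2}\epsilon^{-3/2}f(x\sqrt{\epsilon/\rho})$ makes
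$\rho=\epsilon=\gamma=1$. It preserves $M$, $R$, $\deff$, $\ell_p/\gamma$ and
$\rho_p/\rho$. \emph{The algorithm and the proofs of the upper bounds are written
in these units.}

\section{The Tracked Saddle-Escape Descent (TSD) Algorithm}

At the point $x_t$ the algorithm multiplies vectors by a symmetric matrix $H_t$
that, with high probability, satisfies
\begin{equation}\label{eq:H}
\norm{H_t-\Hess f(x_t)}_F\le1/100.
\end{equation}
Section~\ref{sec:fd} simulates each product with at most one gradient evaluation.
The estimate $B$ is stored explicitly and need not be symmetric. Matrices that
involve $H_t$ are only applied to vectors.

The tolerance $D$ is always a power of $4$. With $T_n$ the Chebyshev polynomial of
degree $n=4\sqrt D$, put
\[
\pi_D(\lambda)=\frac{T_n(1-2\lambda)-1}{T_n(1+\frac1{6D})-1}.
\]
The routine \textsc{Probe} (Section~\ref{sec:probe}) takes a symmetric matrix $F$
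and a test. It returns either a \emph{witness}, which is a vector that passes the
test, or the claim $\norm F<1$.

\begin{algorithm}[H]
\DontPrintSemicolon
\caption{Tracked Saddle-escape Descent (TSD), in units $\rho=\epsilon=1$}
\label{alg:tsd}
\KwIn{Initial point $x_0$, iteration bound $M$, failure probability $\delta$}
$B\gets0$, \ $D\gets1$, \ $b\gets0$\;
\For{$t=0$ \KwTo $M-1$}{
 $g\gets\grad f(x_t)$, \ $H\gets H_t$\;
 \textbf{Tracking:} write $E=H-B$ and $F=E^\top E/D^2$ for the current $B,D$\;
 \While{\textup{\textsc{Probe}}$(F;\ \norm{Fy}>\norm y/4)$ returns a witness $y$}{
  $w\gets EFy/\norm{EFy}$, \ $B\gets B+ww^\top E$, \ $b\gets b+1$
  \tcp*{a correction}
  \lIf{$b=M\sqrt D$}{$D\gets4D$, \ $B\gets0$, \ $b\gets0$}
 }
 \textbf{Curvature test:} $\bar B\gets(B+B^\top)/2$, \ $v\gets0$\;
 \eIf{$\lambda_{\min}(\bar B)<-2D$}{
  $v\gets$ an eigenvector for $\lambda_{\min}(\bar B)$\;
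 }{
  $P\gets\bar B+8DI$, \ $K\gets P^{-1/2}HP^{-1/2}$\;
  \If{\textup{\textsc{Probe}}$(\pi_D(K);\ y^\top Ky<-\norm y^2/(24D))$ returns a
  witness $y$}{$v\gets P^{-1/2}y$\;}
 }
 \eIf{$v\ne0$}{
  \textbf{Escape step:} $x_{t+1}\gets x_t\pm v/(2\norm v)$, with the sign for
  which $\ip{g}{\pm v}\le0$\;
 }{
  \textbf{Newton step:} $A\gets H+2I$\;
  $s\gets$ the result of $\lceil2\sqrt D\log(20\sqrt D)\rceil$ conjugate gradient
  steps for $As=-g$, started at $0$ and preconditioned by $P$\;
  \lIf{$\norm s_A<1/5$}{\KwRet{$x_t+s-P^{-1}(g+As)$}}
  $x_{t+1}\gets x_t+s/(5\norm s_A)$\;
 }
}
\end{algorithm}

\subsection{Main Theoretical Result}

\begin{theorem}[Global Complexity in Terms of the Tracking Number]\label{thm:main}
Let Assumption~\ref{ass} hold, and let $\epsilon>0$ and $\delta\in(0,1)$. With
probability at least $1-\delta$, Algorithm~\ref{alg:tsd}, implemented as in
Section~\ref{sec:fd}, returns an $(\epsilon,\sqrt{\rho\epsilon})$-SOSP after $N$
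gradient evaluations, where
\begin{equation}\label{eq:main}
N\le4000\,L\,\inf_{m\ge1}\Bigl\{\underbrace{M\sqrt m}_{\textup{Steps}}
+\underbrace{R(m)}_{\textup{Tracking}}\Bigr\},\qquad
L=\log\frac{500M\deff}{\delta},
\end{equation}
and $M=1+\lceil128\Delta_f\sqrt\rho/\epsilon^{3/2}\rceil$. No other oracle is used.
\end{theorem}

\begin{proof}
We analyze the \emph{ideal run}, which has exact products with the matrices $H_t$
of Section~\ref{sec:fd}, and pass to gradients at the end. The lemmas used here
are stated below.
\begin{enumerate}
\item \textbf{The Good Event:} Call a probe \emph{bad} if it is regular with the
parameters listed in Lemma~\ref{lem:regular} but violates a conclusion of
Lemma~\ref{lem:probe}. Condition on the matrices $H_t$ and on all earlier draws.
Regularity is then determined, so the $k$th probe is bad with probability at most
$2\beta_k$. We have $\sum_k2\beta_k\le\delta/2$. By Lemma~\ref{lem:fd}, with
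probability at least $1-3\delta/4$ no probe is bad and \eqref{eq:H} holds at every
visited point. Assume this from now on.

\item \textbf{Bounding the Iterations:} Suppose that $x_0,\dots,x_t$ is a descent
path. Every tracking probe at $x_t$ is regular by Lemma~\ref{lem:regular}, so it
stops and makes no false claim. Lemma~\ref{lem:track} bounds the number of
corrections. The tracking loop therefore ends, and then $\norm{H-B}\le D$. The
curvature probe, if it is called, is now regular as well. By
Lemma~\ref{lem:step}, the iteration either returns an SOSP or takes a step of
length at most $1/2$ that lowers $f$ by at least $1/128$. By induction this holds
at every iteration. Since $M/128>\Delta_f$, one of the $M$ iterations returns an
SOSP.

\item \textbf{Bounding Each Probe:} Put $X=M\deff/\delta\ge1$. By
Lemma~\ref{lem:track} and \eqref{eq:Phi}, we always have
\[
\sqrt D\le24\Phi/M\le72\deff,\qquad \rank B\le M\sqrt D\le72X,
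\]
and there are at most $48\Phi+2M\le150M\deff$ probes. So every probe has
$1/\beta_k\le(500X)^2$, and its parameters in Lemma~\ref{lem:regular} satisfy
$VW\le(500X)^3$. Since $L\ge6$, it applies its matrix at most $3+18L\le19L$ times.

\item \textbf{Total Complexity:} Applying $E^\top E$ takes two products with $H$,
and a correction takes two more. There are at most $48\Phi+M\le49\Phi$ tracking
probes, so tracking costs at most $49\Phi\cdot39L=1911\,\Phi L$.

Applying $\pi_D(K)$ takes $4\sqrt D$ products, the first of which also decides
the test. A curvature probe thus costs at most $76\sqrt D\,L$. The gradient $g$
and the Newton step cost at most $2\sqrt D\log(1440X)+3\le3\sqrt D\,L$. Over all
iterations these costs sum to at most $79\cdot24\,\Phi L=1896\,\Phi L$.

The total is below $4000\,\Phi L$. By Lemma~\ref{lem:fd}, the implementation spends
at most one gradient per product, and it agrees with the ideal run except with
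probability $\delta/4$.\qedhere
\end{enumerate}
\end{proof}

\begin{lemma}[Number of Corrections]\label{lem:track}
Consider the ideal run up to any moment at which the visited points form a descent
path and satisfy \eqref{eq:H}. Up to that moment $\sqrt D\le24\Phi/M$, and at
most $48\Phi$ corrections have been made.
\end{lemma}

\begin{proof}
Fix $m\ge1$, and take matrices $C_t$ for this path from Definition~\ref{def:R}. A
\emph{phase} is the period during which $D$ keeps one value. We claim that a phase
with $D\ge144m$ contains at most $2R(m)$ corrections.

Put $a=D/4\ge36m$ and follow the nonnegative quantity $\Psi_a(C_t-B)$, where
$\Psi_a$ is the potential of Lemma~\ref{lem:potential}. The phase starts at some
iteration $t_0$ with $B=0$. By part (a) of that lemma, the quantity starts at no
more than
\[
\rank C_{t_0}\le\sum_{t\le t_0}\rank(C_t-C_{t-1}),
\]
and moving from $x_{t-1}$ to $x_t$ raises it by at most $\rank(C_t-C_{t-1})$. The
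initial value and all these increases sum to at most $R(m)$.

At a correction we have $C_t-B=E+Z$, where $Z=C_t-H_t$ and $\norm Z\le1.01m$. The
witness satisfies $\norm{E^\top Ey}>4a^2\norm y$. By parts (b) and (c), the
correction lowers the quantity by at least $3/4-7\cdot1.01/36>1/2$. This proves
the claim.

Let $\Phi_m=M\sqrt m+R(m)$. If $\sqrt D\ge12\Phi_m/M$, then $D\ge144m$ and
$M\sqrt D>2R(m)$, so the phase never uses up its budget of $M\sqrt D$
corrections. As $\sqrt D$ starts at $1$ and doubles between phases, it stays below
$24\Phi_m/M$. Taking the infimum over $m$ gives the first assertion. The budgets
form a geometric series with sum at most $2M\sqrt D\le48\Phi$.
\end{proof}

\begin{lemma}[Sufficient Decrease or Termination]\label{lem:step}
Suppose that \eqref{eq:H} holds at $x_t$ and that $\norm{H-B}\le D$ after
tracking. Suppose also that the curvature probe, if it is called, stops and makes
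no false claim. Then iteration $t$ either returns a $(1,1)$-SOSP or produces
$x_{t+1}$ with
\[
\norm{x_{t+1}-x_t}\le\tfrac12,\qquad f(x_{t+1})\le f(x_t)-\tfrac1{128}.
\]
\end{lemma}

\begin{proof}
See Appendix~\ref{app:step}.
\end{proof}

\subsection{Randomized Probe Oracle}\label{sec:probe}

Both tests use an unnormalized power iteration. Its stopping rule involves neither
$d$ nor any bound on the spectrum.

\begin{algorithm}[H]
\DontPrintSemicolon
\caption{\textsc{Probe}, at its $k$th call in the run}
\KwIn{A symmetric matrix $F$ and a test on vectors}
$\beta_k\gets\delta/(8k^2)$; draw a fresh $y\sim\mathcal N(0,I_d)$\;
\While{true}{
 \lIf{$\norm y<\beta_k$}{\KwRet{the claim $\norm F<1$}}
 Compute $Fy$\;
 \lIf{$y$ passes the test}{\KwRet{the witness $y$}}
 $y\gets Fy$\;
}
\end{algorithm}

For $V,W\ge1$, a call is \emph{$(V,W)$-regular} if some orthogonal projector $\Pi$
commuting with $F$ satisfies
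\[
\norm{F\Pi}\le\tfrac34,\qquad\norm{F\Pi}_F^2\le V,\qquad
\norm y^2\le W\norm{\Pi y}^2\ \text{ whenever $y$ fails the test.}
\]

\begin{lemma}[Soundness and Length of a Probe]\label{lem:probe}
With probability at least $1-2\beta_k$, a $(V,W)$-regular call makes no false claim
and stops after at most $3+2\log(VW/\beta_k^3)$ applications of $F$.
\end{lemma}

\begin{proof}
Let $\beta=\beta_k$ and $y_j=F^jy_0$. If $\norm F\ge1$, fix a unit eigenvector $u$
whose eigenvalue has absolute value at least $1$. Then
$\norm{y_j}\ge|\ip u{y_0}|$ for all $j$. A false claim thus requires
$|\ip u{y_0}|<\beta$, which has probability at most $\beta$.

By Markov's inequality, $\norm{F\Pi y_0}^2\le V/\beta$ with probability at least
$1-\beta$. On this event, if the call does not stop at $y_j$ and $j\ge1$, then
\[
\beta^2\le\norm{y_j}^2\le W\norm{\Pi y_j}^2\le W(9/16)^{j-1}V/\beta.
\]
Since $\log(16/9)>1/2$, this forces $j\le1+2\log(VW/\beta^3)$.
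\end{proof}

\begin{lemma}[Regularity of Both Probes]\label{lem:regular}
Let $x_t$ lie on a descent path and satisfy \eqref{eq:H}. Every tracking probe at
$x_t$ is $(\rank B+2\deff,\,4/3)$-regular. If $\norm{H-B}\le D$, the curvature
probe is $(8\deff,\,51D)$-regular.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:regular}.
\end{proof}

\section{Algorithm Variants}

\subsection{Finite-Difference Implementation}\label{sec:fd}

Gradient differences are neither linear nor symmetric in the direction. A little
added noise makes them statistically almost indistinguishable from exact products
with a symmetric matrix. Set
\[
\nu=\frac{\sqrt{\delta/M}}{300d},\qquad h=\frac{\nu\delta}{dM}.
\]
The ideal run uses $H_t=\Hess f(x_t)+\nu G_t$, where the $G_t$ are independent GOE
matrices. That is, $G_t$ is symmetric, with independent centered Gaussian entries
of variance $1$ above the diagonal and variance $2$ on it.

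At each point $x_t$, the implementation builds a new list of orthonormal vectors
$q_1,q_2,\dots$ and answers $p_1,p_2,\dots$. A request in the span of the list is
answered by linearity. Any other request first yields a new vector $q_j$ by
Gram--Schmidt, and we set
\begin{equation}\label{eq:fd}
p_j=\sum_{i<j}\ip{p_i}{q_j}q_i
+\Pi_j\frac{\grad f(x_t+hq_j)-\grad f(x_t)}h+\nu\zeta_j.
\end{equation}
Here $\Pi_j$ projects onto $\{q_1,\dots,q_{j-1}\}^\perp$, and
$\zeta_j\sim\mathcal N(0,\Pi_j+q_jq_j^\top)$ is drawn afresh.

\begin{lemma}[Simulation by Gradients]\label{lem:fd}
In the ideal run, \eqref{eq:H} holds at all visited points with probability at
least $1-\delta/4$. The ideal run and the implementation can be coupled so that
they coincide with probability at least $1-\delta/4$.
\end{lemma}

\begin{proof}
We have $\mathbb E\norm{G_t}_F^2=d(d+1)\le2d^2$. By Markov's inequality,
\eqref{eq:H} fails for a given $t$ with probability at most
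$2\cdot10^4\nu^2d^2\le\delta/(4M)$.

In the ideal run, symmetry gives
\[
H_tq_j=\sum_{i<j}\ip{H_tq_i}{q_j}q_i+\Pi_j\Hess f(x_t)q_j+\nu\Pi_jG_tq_j.
\]
Given everything the algorithm has seen, the compression of $G_t$ to the range of
$\Pi_j$ is a GOE matrix on that space. This follows by induction on $j$. Indeed,
$q_j$ is determined by the past, so by rotation invariance we may take it as the
first basis vector. The first column $\Pi_jG_tq_j$ then has law
$\mathcal N(0,\Pi_j+q_jq_j^\top)$, and the remaining block is an independent GOE
matrix.

Given the same past, the ideal answer and \eqref{eq:fd} are therefore Gaussian with
the same covariance, which is at least $\nu^2\Pi_j$. By \eqref{eq:taylor1}, their
means differ by a vector of norm at most $h/2$ in the range of $\Pi_j$. Their total
variation distance is at most $h/(4\nu)$. Any run creates at most $dM$ vectors
$q_j$. Coupling the answers one at a time thus fails with probability at most
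$dMh/(4\nu)=\delta/4$.
\end{proof}

\subsection{Warm-Started Variant}\label{sec:warm}

Suppose that $f$ contains a known quadratic term with Hessian $B_0$, such as weight
decay. We may then initialize and reset $B$ to $B_0$ instead of $0$.
Theorem~\ref{thm:main} holds with $C_{-1}=B_0$ in Definition~\ref{def:R} and with
$d$ in place of $\deff$. The proof is the same: a phase now starts with potential at
most $\rank(C_{t_0}-B_0)$, while $R(1)\le Md$ and every $d\times d$ matrix has
$e(\cdot)\le d$.

\section{Explicit Rates and Optimality}

If the gradient is $\ell$-Lipschitz and $\ell\ge\gamma$, the choice $C_t=0$ gives
$R(\ell/\gamma)=0$. Theorem~\ref{thm:main} then yields
$N\le4000LM\sqrt{\ell/\gamma}$, which is the known $\epsilon^{-7/4}$ rate. (When
$\ell<\gamma$, the curvature condition holds everywhere.) The new rates come from
the next lemma.

\begin{lemma}[From Variation to Rank]\label{lem:greedy}
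Let $A_0,A_1,\dots$ be finitely many symmetric matrices, let $A_{-1}=C_{-1}=0$, and
let $\theta>0$ and $1\le p<\infty$. There are matrices $C_t$ with
$\norm{A_t-C_t}\le\theta$ and
\[
\sum_t\rank(C_t-C_{t-1})\le
\theta^{-p}\Bigl(\sum_t\norm{A_t-A_{t-1}}_{S_p}\Bigr)^p.
\]
\end{lemma}

\begin{proof}
Let $U_t$ be the spectral part of $A_t-C_{t-1}$ belonging to eigenvalues larger than
$\theta$ in absolute value, and put $C_t=C_{t-1}+U_t$. Then
$\norm{A_t-C_t}\le\theta$. Set $v_{-1}=0$ and
\[
v_t^p=\norm{A_t-C_t}_{S_p}^p+\sum_{i\le t}\norm{U_i}_{S_p}^p
=\norm{A_t-C_{t-1}}_{S_p}^p+\sum_{i<t}\norm{U_i}_{S_p}^p.
\]
The triangle inequality gives $v_t\le v_{t-1}+\norm{A_t-A_{t-1}}_{S_p}$. Finally,
$\theta^p\sum_{i\le t}\rank U_i\le v_t^p$.
\end{proof}

\subsection{The Newton Rate}

\begin{corollary}[Nuclear Norm]\label{cor:nuclear}
Let $k_0\le\min\{d,\norm{\Hess f(x_0)}_{S_1}/\gamma\}$ be the number of eigenvalues
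of $\Hess f(x_0)$ that exceed $\gamma$ in absolute value. In Theorem~\ref{thm:main},
\[
N\le4000\,L\Bigl(3M\,(\rho_1/\rho)^{1/3}+k_0\Bigr),\qquad
\deff\le\frac{\norm{\Hess f(x_0)}_{S_1}}\gamma+\frac{M\rho_1}\rho.
\]
\end{corollary}

\begin{proof}
Put $r=\rho_1/\rho\ge1$ and $\theta=r^{2/3}$. Along a descent path, consecutive
Hessians differ by at most $r$ in nuclear norm. Since $e(A)\le\norm A_{S_1}$, the
bound on $\deff$ follows.

Apply Lemma~\ref{lem:greedy} with $p=1$ to $A_t=\Hess f(x_t)-\Hess f(x_0)$. To each
resulting $C_t$, $t\ge0$, add one fixed matrix of rank $k_0$ that is within
distance $1$ of $\Hess f(x_0)$. This shows that $R(2\theta)\le k_0+Mr/\theta$.
Hence $\Phi\le(\sqrt2+1)Mr^{1/3}+k_0$.
\end{proof}

The spectrum of the Hessian enters only at the starting point. The worst case
$\rho_1=d\rho$ gives $\tilde O(d+d^{1/3}\epsilon^{-3/2})$. If $\rho_2=O(\rho)$, then
$\norm A_{S_1}\le\sqrt d\,\norm A_F$ gives $\tilde O(d+d^{1/6}\epsilon^{-3/2})$.

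\begin{remark}[Empirical risk minimization]\label{rem:erm}
Let $f(x)=\frac1n\sum_{i=1}^n\phi_i(\ip{a_i}x)$, where $\norm{a_i}\le1$,
$|\phi_i''|\le\ell$, and each $\phi_i''$ is $\rho$-Lipschitz. The losses need not be
convex. The Hessian is an average of the rank-one matrices
$\phi_i''(\ip{a_i}x)a_ia_i^\top$, so we may take $\ell_1=\ell$ and $\rho_1=\rho$.
Therefore
\[
N=O\!\left(\Bigl(1+\frac{\Delta_f\sqrt\rho}{\epsilon^{3/2}}
+\frac\ell{\sqrt{\rho\epsilon}}\Bigr)\log\frac{M+\ell/\gamma}\delta\right)
\]
for all $d$ and $n$. The algorithm sees only $\grad f$, and not the data. With
weight decay added, the variant of Section~\ref{sec:warm} gives the same bound with
the logarithm $\log(Md/\delta)$.
\end{remark}

\subsection{Intermediate Rates}

\begin{corollary}[Schatten Norms]\label{cor:schatten}
Let $1\le p<\infty$, $\kappa=\ell_p/\gamma$ and $r=\rho_p/\rho$. In
Theorem~\ref{thm:main},
\[
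N\le16000\,LM\max\bigl\{1,\ \kappa^{p-1}(r+\kappa/M)\bigr\}^{1/(2p+1)}.
\]
For fixed $\rho,\ell_p,\rho_p,\Delta_f$ and $\epsilon\to0$, this is
$O(L\,\epsilon^{-(7p+2)/(4p+2)})$. If $p\le2$, then $\deff\le\max\{1,\kappa^p\}$, so
the bound does not depend on $d$.
\end{corollary}

\begin{proof}
Cut a descent path into at most $1+Mr/\kappa$ blocks of at most
$\lceil\kappa/r\rceil$ points. Within a block, the Hessians have total
$S_p$-variation at most $2\kappa$, counting the jump from $0$ to the first one.
Apply Lemma~\ref{lem:greedy} to each block with $\theta=m$. Returning to the zero
matrix between blocks at most doubles the total rank. Thus
\[
R(m)\le2(1+Mr/\kappa)(2\kappa/m)^p=2M\kappa^{p-1}(r+\kappa/M)(2/m)^p.
\]
Let $\xi=\max\{1,\kappa^{p-1}(r+\kappa/M)\}^{1/(2p+1)}$ and $m=2\xi^2$. Then
$R(m)\le2M\xi$, so $\Phi\le4M\xi$. The exponent of $1/\epsilon$ is
$\frac32+\frac{p-1}{4p+2}=\frac{7p+2}{4p+2}$. The last assertion follows from
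$e(A)\le\norm A_{S_p}^p$ for $p\le2$.
\end{proof}

If nothing is known about $\rho_p$, truncating each Hessian separately gives
$R(m)\le2M(\kappa/m)^p$. This recovers the exponent $(7p+3)/(4p+2)$ of \cite{Liu}.

\subsection{Optimality of the Leading Term}

Let $\Gamma=\Delta_f\sqrt\rho/\epsilon^{3/2}$. We use the following result of Wu et
al.\ \cite[Theorem~3.1, with Hessian budget $1$]{Wu}. There are absolute constants
$C,c,\Gamma_*>0$ with this property: if $\Gamma\ge\Gamma_*$ and
$d\ge C\log(2+\Gamma)$, then any randomized algorithm that finds a point with
$\norm{\grad f}\le\epsilon$ with probability $2/3$, for every $f$ on $\R^d$
satisfying Assumption~\ref{ass}, needs a budget of at least
$c\min\{\Gamma d^{1/3},\Gamma^{3/2}\}$ value-and-gradient queries.

\begin{proposition}[Consequence of \cite{Wu}]\label{prop:lower}
Let $\Gamma$ exceed an absolute constant, and let $r=\rho_1/\rho\in[1,\Gamma^{3/2}]$.
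In some dimension $d=O(r+\log\Gamma)$, any randomized algorithm that finds an
$(\epsilon,\gamma)$-SOSP with probability $2/3$, for every function with constants
$\rho,\rho_1,\Delta_f$, needs $\Omega(\Gamma r^{1/3}/\sqrt{\log\Gamma})$ queries. In
the same dimension, TSD succeeds with $O(\Gamma r^{1/3}\log\Gamma)$ gradients.
\end{proposition}

\begin{proof}
Let $d_0=\lceil C\log(2+\Gamma)\rceil$. If $r\ge d_0$, take $d=\lfloor r\rfloor$.
Every function in the cited class then has nuclear Lipschitz constant at most
$d\rho\le\rho_1$, and the cited bound is $\Omega(\Gamma r^{1/3})$.

If $r<d_0$, take $d=d_0$ and apply the cited result with $\rho/d_0$ in place of
$\rho$. The nuclear Lipschitz constant is at most $\rho$, and $\Gamma$ becomes
$\Gamma/\sqrt{d_0}$. For large $\Gamma$ the bound is
$c\,\Gamma d_0^{1/3}/\sqrt{d_0}\ge c\,\Gamma r^{1/3}/\sqrt{d_0}$.

In both cases $k_0\le d=O(\Gamma r^{1/3})$, so Corollary~\ref{cor:nuclear} gives the
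upper bound.
\end{proof}

\section{The Potential Function and Its Role}

Lemma~\ref{lem:track} needs a potential with three properties. A rank-one change of
any size must move it by a bounded amount. A correction must lower it by a
constant. This decrease must also survive a perturbation that is small in operator
norm but may have full rank. For $a>0$ and $A\in\R^{d\times d}$, define
\[
\Psi_a(A)=\sum_i\frac{\sigma_i(A)^2}{\sigma_i(A)^2+a^2}
=d-a^2\tr(A^\top A+a^2I)^{-1}.
\]
The third property holds because $\Psi_a$ is rational, so that a rank-one change of
$A$ changes its gradient by a matrix of bounded rank.

\begin{lemma}[Properties of the Potential]\label{lem:potential}
Let $E,U,Z\in\R^{d\times d}$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $0\le\Psi_a(E+U)\le\Psi_a(E)+\rank U$, and $\Psi_a(0)=0$.
\item If $u=E^\top Ey$ satisfies $\norm u>4a^2\norm y$, and $w=Eu/\norm{Eu}$, then
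\[
\Psi_a(E)-\Psi_a(E-ww^\top E)\ge3/4.
\]
\item If $\rank U\le1$, then
\[
\Psi_a(E+Z)-\Psi_a(E+Z-U)\ge\Psi_a(E)-\Psi_a(E-U)-7\norm Z/a.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By scaling, assume $a=1$ and write $\Psi=\Psi_1$.

(a) With $k=\rank U$ we have $\sigma_{i+k}(E+U)\le\sigma_i(E)$. Each summand of
$\Psi$ is increasing in the singular value and lies in $[0,1]$.

(b) The vector $u$ is nonzero and lies in the range of $E^\top$, so $Eu\ne0$. Put
$S=E^\top E$, $Q=(S+I)^{-1}$ and $\Theta=SQ=I-Q$. The matrix $E'=(I-ww^\top)E$
satisfies $E'^\top E'=S-zz^\top$, where $z=Su/\sqrt{u^\top Su}$. The
Sherman--Morrison formula and the identity $S-S^2Q=\Theta$ give
\[
\Psi(E)-\Psi(E')=\frac{z^\top Q^2z}{1-z^\top Qz}
=\frac{u^\top\Theta^2u}{u^\top\Theta u}
\ge\frac{u^\top\Theta u}{\norm u^2}=1-\frac{u^\top Qu}{\norm u^2},
\]
where the inequality is Cauchy--Schwarz. Moreover,
\[
u^\top Qu=y^\top S^2Qy\le y^\top Sy\le\norm y\norm u\le\norm u^2/4.
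\]

(c) The gradient of $\Psi$ is $\grad\Psi(A)=2AQ_A^2$, where $Q_A=(A^\top A+I)^{-1}$.
Its operator norm is at most $\max_{\sigma\ge0}2\sigma/(1+\sigma^2)^2=3\sqrt3/8<0.7$.

Let $A'=A-U$. The matrix $A^\top A-A'^\top A'=A^\top U+U^\top A'$ has rank at most
$2$. Hence $Q_A-Q_{A'}$ has rank at most $2$, and $Q_A^2-Q_{A'}^2$ has rank at most
$4$. Therefore
\[
\grad\Psi(A)-\grad\Psi(A')=2UQ_A^2+2A'(Q_A^2-Q_{A'}^2)
\]
has rank at most $5$. Its operator norm is at most $1.4$, so its nuclear norm is at
most $7$. By duality, $A\mapsto\Psi(A)-\Psi(A-U)$ is $7$-Lipschitz in operator norm.
\end{proof}

\section{Failure Modes and Scope}

\begin{remark}[Hessians that change in many directions]
When the Hessian changes at full speed in very many directions, \eqref{eq:main} falls
back to the rates $\epsilon^{-7/4}$ and $d^{1/3}\epsilon^{-3/2}$, as the lower bounds
\cite{ZhangLB,Wu} require. We do not claim that Corollary~\ref{cor:schatten} is
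optimal for $1<p<\infty$, or that the factor $L$ is always necessary.
\end{remark}

\begin{remark}[Other resources]
The results count exact gradients. A dense implementation stores $O(d^2)$ numbers and
performs one eigendecomposition per iteration. The constants have not been
optimized, and we report no experiments.
\end{remark}

\begin{table}[ht]
\centering\small
\caption{Gradient counts, showing only the dependence on $\epsilon$ and $d$ and
omitting logarithms. All bounds also depend on $\rho$ and $\Delta_f$.}
\label{tab:comparison}
\begin{tabular}{@{}llll@{}}
\toprule
\textbf{Method}&\textbf{Stationarity}&\textbf{Other constants}&\textbf{Gradients}\\
\midrule
PSD \cite{AA}&second order&$\ell$&$\epsilon^{-5/2}$\\
Accelerated \cite{Neon2,Jin18,ZhangLi}&second order&$\ell$&$\epsilon^{-7/4}$\\
Lazy Hessians \cite{Adil,Chen}&first order&none&$d+d^{1/3}\epsilon^{-3/2}$\\
Subspace search \cite{Liu}&second order&$\ell_p$&$\epsilon^{-(7p+3)/(4p+2)}$\\
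Subspace search \cite{Liu}&second order&$\ell_1$&$\epsilon^{-5/3}$\\
\midrule
TSD (this work)&second order&$\rho_2$&$d+d^{1/6}\epsilon^{-3/2}$\\
TSD (this work)&second order&$\ell_p,\rho_p$&$\epsilon^{-(7p+2)/(4p+2)}$\\
TSD (this work)&second order&$\norm{\Hess f(x_0)}_{S_1},\rho_1$&$\epsilon^{-3/2}$\\
\bottomrule
\end{tabular}
\end{table}

\appendix
\section{Detailed Proofs}

\subsection{The Preconditioner and the Filter}

Suppose that $\norm{H-B}\le D$. Since $H$ is symmetric, $\norm{H-\bar B}\le D$ as
well. If in addition $\lambda_{\min}(\bar B)\ge-2D$, then
\begin{equation}\label{eq:P}
P\succeq6DI,\qquad 7DI\preceq P-H\preceq9DI,\qquad K\preceq I,\qquad
\sigma_i(K)\le\frac{\sigma_i(H)}{6D}.
\end{equation}
Put $\tau=1/(48D)$. The filter satisfies
\begin{equation}\label{eq:filter}
\pi_D(\lambda)\ge1\ \text{ for }\lambda\le-4\tau,\qquad
|\pi_D(\lambda)|\le\min\Bigl\{\frac34,\frac{|\lambda|}{4\tau}\Bigr\}
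\ \text{ for }-3\tau\le\lambda\le1.
\end{equation}
To see this, recall that $T_n$ is increasing and convex on $[1,\infty)$, with
$T_n(1)=1$ and $T_n'(1)=n^2$. So $\pi_D$ is decreasing and convex on $(-\infty,0]$,
with $\pi_D(-4\tau)=1$ and $\pi_D(0)=0$. This gives both statements for
$\lambda\le0$. The denominator of $\pi_D$ is at least $8\tau n^2=8/3$. For
$\lambda\in[0,1]$, the numerator has absolute value at most $\min\{2,2n^2\lambda\}$,
because $|T_n|\le1$ and $|T_n'|\le n^2$ on $[-1,1]$. This proves \eqref{eq:filter}.

\subsection{Proof of Lemma~\ref{lem:step} (Decrease or Termination)}\label{app:step}

\begin{proof}
\emph{Escape step.} If $v$ is the eigenvector of $\bar B$, then
$v^\top Hv\le-D\norm v^2$. If $v=P^{-1/2}y$ for a witness $y$, then by \eqref{eq:P},
\[
v^\top Hv=y^\top Ky<-\frac{v^\top Pv}{24D}\le-\frac{\norm v^2}4.
\]
In both cases the step has length $1/2$, and \eqref{eq:taylor0} and \eqref{eq:H} give
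\[
f(x_{t+1})-f(x_t)\le\frac18\Bigl(-\frac14+\frac1{100}\Bigr)+\frac1{48}<-\frac1{128}.
\]

\emph{Curvature certificate.} If $v=0$, the probe has correctly claimed that
$\norm{\pi_D(K)}<1$. By \eqref{eq:filter}, $K\succeq-4\tau I$, that is,
$H\succeq-P/(12D)$. For a unit eigenvector $u$ of $H$ with eigenvalue $\lambda<0$,
\eqref{eq:P} gives $u^\top Pu\le9D$, and so $\lambda\ge-3/4$. Consequently
\begin{equation}\label{eq:A}
H\succeq-\tfrac34I,\qquad I\preceq A\preceq P\preceq10DA,\qquad\norm{P-A}\le9D.
\end{equation}

\emph{Conjugate gradients.} Let $s^*=-A^{-1}g$. We use the standard bound
\cite{Saad}: if $P^{-1/2}AP^{-1/2}$ has condition number at most $\chi$, then $J$
preconditioned steps from $0$ give
\[
\norm{s-s^*}_A\le2\Bigl(\frac{\sqrt\chi-1}{\sqrt\chi+1}\Bigr)^J\norm{s^*}_A
\le2\exp(-2J/\sqrt\chi)\,\norm{s^*}_A.
\]
(The iteration stops early if it reaches $s^*$.) With $\chi=10D$ and our choice of
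$J$,
\begin{equation}\label{eq:cg}
\norm{s-s^*}_A\le\frac{\norm{s^*}_A}{10\sqrt D}.
\end{equation}
Also, $s$ minimizes $\ip gs+\frac12\norm s_A^2$ over a linear subspace, so
$\ip gs=-\norm s_A^2$.

\emph{The case $\norm s_A\ge1/5$.} The step $s'=s/(5\norm s_A)$ satisfies
$\norm{s'}\le\norm{s'}_A=1/5$ and $\ip g{s'}\le-1/25$. Since $\Hess f(x_t)\preceq A$,
\eqref{eq:taylor0} gives
\[
f(x_{t+1})-f(x_t)\le-\frac1{25}+\frac1{50}+\frac1{750}<-\frac1{128}.
\]

\emph{The case $\norm s_A<1/5$.} By \eqref{eq:cg},
$\norm{s^*}_A\le\frac{10}9\norm s_A<\frac14$, and hence
$\norm{s-s^*}_A\le1/(40\sqrt D)$. Let $z=P^{-1}(g+As)=P^{-1}A(s-s^*)$. By
\eqref{eq:P} and \eqref{eq:A},
\[
\norm z\le\norm{P^{-1/2}}\,\norm{P^{-1/2}A^{1/2}}\,\norm{s-s^*}_A
\le\frac1{\sqrt{6D}}\cdot\frac1{40\sqrt D}\le\frac1{90D}.
\]
The output is $x_t+\hat s$ with $\hat s=s-z$. We have $\norm{\hat s}\le0.22$ and
$\norm{g+A\hat s}=\norm{(P-A)z}\le0.1$. By \eqref{eq:taylor1}, \eqref{eq:H} and
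\eqref{eq:A},
\begin{align*}
\norm{\grad f(x_t+\hat s)}&\le0.1+2.01\cdot0.22+\tfrac12(0.22)^2<1,\\
\lambda_{\min}\bigl(\Hess f(x_t+\hat s)\bigr)&\ge-0.75-0.01-0.22>-1.
\end{align*}
So the output is a $(1,1)$-SOSP.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:regular} (Regularity)}\label{app:regular}

\begin{proof}
Mirsky's inequality states that
$\sum_i(\sigma_i(A)-\sigma_i(A'))^2\le\norm{A-A'}_F^2$. Together with \eqref{eq:H} it
gives $e(H)\le(\sqrt{\deff}+0.01)^2\le2\deff$.

\emph{Tracking probe.} Let $\Pi$ project onto the eigenspaces of $F=E^\top E/D^2$
with eigenvalues in $[0,1/2]$. Then $\norm{F\Pi}\le1/2$. Since $D\ge1$ and
$\sigma_{i+\rank B}(E)\le\sigma_i(H)$,
\[
\norm{F\Pi}_F^2\le e(E)\le\rank B+e(H)\le\rank B+2\deff.
\]
If $y$ fails the test, then $\norm{(I-\Pi)y}\le2\norm{Fy}\le\norm y/2$. Hence
$\norm y^2\le\frac43\norm{\Pi y}^2$.

\emph{Curvature probe.} Here $F=\pi_D(K)$. Let $\Pi$ project onto the eigenspaces of
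$K$ with eigenvalues at least $-3\tau$. By \eqref{eq:P} and \eqref{eq:filter},
$\norm{F\Pi}\le3/4$ and
\[
\norm{F\Pi}_F^2\le\sum_i\min\{3/4,\,2\sigma_i(H)\}^2\le4e(H)\le8\deff.
\]
If $y$ fails the test, then
\[
-2\tau\norm y^2\le y^\top Ky\le\norm{\Pi y}^2-3\tau\bigl(\norm y^2-\norm{\Pi y}^2\bigr).
\]
Rearranging gives $\norm y^2\le(3+1/\tau)\norm{\Pi y}^2\le51D\norm{\Pi y}^2$.
\end{proof}

\end{document}
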